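# How Far Case-Based Optimization Extends to Similar Acts

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the aspiration rule of Gilboa and Schmeidler (1996) when distinct acts can be similar. The rule guarantees optimal limit behavior, for all parameter values and on all finite menus with distinct expected payoffs, if and only if similarity is hierarchical (ultrametric). On the unit interval, consider continuous similarity functions that decrease strictly until they vanish at distance $r$. Each has a long-run loss of at least $r/2$ in the worst case over the parameters and over riskless 1-Lipschitz payoffs. The functions of Guerdjikova (2004) attain this bound when $1/r$ is an integer. Finally, if payoff densities are bounded below on a common interval, then for any continuous similarity function and any parameters, a unique maximum of a continuous mean payoff can be learned exactly at only countably many locations.

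## 1 Introduction

A case-based decision-maker (Gilboa and Schmeidler 1995, 1997) judges an act by adding up how far it, and acts resembling it, have exceeded her aspiration level. Suppose that this level tracks her best average payoff, but is pushed above it in a sparse set of "ambitious" periods. Gilboa and Schmeidler (1996) prove that she then maximizes expected utility with frequency one. Neither the speed of updating nor the timing of the ambitious periods matters. Their theorem assumes finitely many acts, no two of which are similar.

Guerdjikova (2004) asks what remains of the theorem when the acts form the interval $[0,1]$ and similarity decreases with distance. She finds that concave similarity confines choice to the corners. If instead similarity is concave up to distance $1/l$ and zero beyond, the best multiple of $1/l$ is learned. She suggests that convexity is what supports optimal behavior. Guerdjikova (2008) obtains approximate optimality for sufficiently convex functions with a modified aspiration rule.

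I keep the original rule and ask how far these results can be improved. There are four answers.

1. On finite menus with distinct means, optimality holds for all menus and parameters exactly when similarity is hierarchical, that is, given by nested categories. No non-degenerate decreasing function of distance on $[0,1]$ qualifies.

2. Strict convexity does not rule out confinement to the corners. Below an explicit threshold for the updating parameter, suitably timed ambitious periods produce it with probability one. For three equally spaced acts the threshold is sharp.

3. Among continuous functions that decrease strictly to zero at distance $1/l$, none has a better worst-case loss than Guerdjikova's. The worst case is over the parameters and over payoffs with 1-Lipschitz means, riskless payoffs included.

4. With noise of common full support and density bounded below, no continuous similarity function yields exact optimality on $[0,1]$, except at countably many locations of a unique optimum. This holds for every choice of the parameters.

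Ultrametric models of similarity are classical (Johnson 1967), but I know of no earlier link between them and case-based optimization. The last result uses the upward bias of a maximum of noisy estimates, which Smith and Winkler (2006) call the optimizer's curse. All proofs are in the appendix.

## 2 The Model

A similarity function is a symmetric function $s$ of two acts with values in $[0,1]$, such that $s(a,b)=1$ if and only if $a=b$. In each period $t=1,2,\dots$ the decision-maker chooses an act $a_t$ from a fixed menu $A$ and receives a payoff $u_t$. Given $a_t=a$, the payoff is drawn independently of the past from a distribution with mean $\mu_a$. Payoffs are uniformly bounded.

I call payoffs *regular* if each distribution is continuous and has an interval as its support, as in Guerdjikova (2004). I also allow riskless payoffs. They are needed only in proposition 4.

Let $n_t(a)$ be the number of choices of $a$ before period $t$, and $X_t(a)$ their average payoff. Let $X_t$ be the maximum of $X_t(a)$ over the acts already tried. The aspiration level starts at $\bar u_1$, and for $t\ge2$,

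$$
\bar u_t=\begin{cases}\beta\bar u_{t-1}+(1-\beta)X_t,&t\notin N,\\ X_t+h,&t\in N.\end{cases}\tag{1}
$$

Here $\beta\in(0,1)$ and $h>0$. The set $N\subset\{2,3,\dots\}$ of ambitious periods is *sparse*, meaning infinite and of density zero. I refer to $(\bar u_1,\beta,h,N)$ as the parameters.

The chosen act maximizes the cumulative utility

$$
U_t(a)=\sum_{\tau<t}s(a,a_\tau)(u_\tau-\bar u_t).
$$

Ties, including the one in period 1, are broken by a measurable function of the history. The frequency of an act, when it exists, and the long-run loss are

$$
\pi(a)=\lim_{t\to\infty}\frac{n_t(a)}{t},\qquad 
L=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Big(\max_{a\in A}\mu_a-\mu_{a_t}\Big).
$$

It is convenient to work with the *deficit* $D_t(a)=n_t(a)(\bar u_t-X_t(a))$, which is zero for an untried act. Then

$$
U_t(a)=-\sum_y s(a,y)D_t(y).
$$

## 3 Learning with a Hierarchical Similarity Function

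Call $s$ *hierarchical* if

$$
s(a,b)\ge\min\{s(a,c),s(c,b)\}\quad\text{for all }a,b,c.\tag{2}
$$

Equivalently, $1-s$ is an ultrametric. Acts are then sorted into nested categories, and their similarity depends on the smallest category containing both. The degenerate function of Gilboa and Schmeidler is the case of a single category.

**Proposition 1.** *Let $A$ be finite, let $s$ be hierarchical, and let the means $\mu_a$ be pairwise distinct. For all parameters and every tie-breaking rule, the best act almost surely has frequency one.*

In an ambitious period, the deficit of the favorite act jumps to a level of order $t$. It then decays geometrically. While it is large, the decision-maker moves as far from her favorite as she can. As it decays, she returns through smaller and smaller categories, and the proof shows that she cannot skip one forever. The next section shows that she can skip an act lying *between* her favorite and a distant act.

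## 4 Convexity Does Not Prevent Lock-In

For distinct acts $a,b\in A$, define

$$
\ell_a=\inf_{c\in A\setminus\{a\}}\frac{s(c,b)-s(a,b)}{1-s(c,a)},\qquad
\ell_b=\inf_{c\in A\setminus\{b\}}\frac{s(c,a)-s(a,b)}{1-s(c,b)}.
$$

Both numbers are at most one.

**Proposition 2.** *Let $\ell_a,\ell_b>0$, $\beta<\ell_a\ell_b$ and $a_1=a$. For all $h$ and $\bar u_1$, there are a sparse set $N$ and regular payoffs for $a$ and $b$, with $\mu_a>\mu_b$, such that almost surely $\pi(a)=1$ and no third act is ever chosen. This holds whatever the payoffs of the other acts.*

A third act can be chosen only while $D_t(a)/D_t(b)$ lies in $[\ell_a,1/\ell_b]$. After an ambitious period, this ratio falls by a factor of about $\beta$ per period. If $\beta<\ell_a\ell_b$, it can jump over the interval every time.

Take $A=[0,1]$ and $s(x,y)=f(|x-y|)$ with $f(1)=0$. Let $a=0$ and $b=1$.

- If $f$ is concave, then $\ell_a=\ell_b=1$ and every $\beta$ qualifies, in line with Guerdjikova's result.
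- If $f$ is convex and differentiable on $[0,1]$ with $f'(1)<0$, then $f(1-x)\ge|f'(1)|x$ and $1-f(x)\le|f'(0)|x$. Both bounds are tight as $x\to0$, so $\ell_a=\ell_b=f'(1)/f'(0)$.

For example, the strictly convex function $f(x)=(1-x)(1-\gamma x)$, with $0<\gamma<1$, can confine the decision-maker to the corners whenever

$$
\beta<\Big(\frac{1-\gamma}{1+\gamma}\Big)^2.
$$

Every $\beta$ satisfies this inequality for some $\gamma$.

Propositions 1 and 2 together give the characterization.

**Corollary.** *For a similarity function $s$ on any set of acts, the following are equivalent:*

*(i) $s$ is hierarchical.*

*(ii) For every finite menu, all regular payoffs with pairwise distinct means, all parameters and every tie-breaking rule, the best act almost surely has frequency one.*

Indeed, if $a,b,c$ violate (2), then $\ell_a,\ell_b>0$ on the menu $\{a,b,c\}$. Proposition 2 applies, and $c$ can be made the best act.

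Now let $f$ be non-increasing with $f(1)=0$. On $[0,1]$, condition (2) requires $f(x)\ge f(x/2)$, and hence $f=0$ on $(0,1]$. Within this class, therefore, only the degenerate similarity function satisfies (ii).

The threshold in proposition 2 cannot be raised in general.

**Proposition 3.** *Let $A=\{0,\frac12,1\}$, $s(0,1)=0$ and $s(0,\frac12)=s(\frac12,1)=\rho\in(0,\frac12)$. Put $\ell=\rho/(1-\rho)$. If $\beta>\ell^2$ and the means are pairwise distinct, then the best act almost surely has frequency one, for all other parameters and every tie-breaking rule.*

On this menu $\ell_0=\ell_1=\ell$. By proposition 2, the conclusion is false for every $\beta<\ell^2$.

## 5 Learning on the Whole Interval

**Assumption 1.** $A=[0,1]$ and $s(x,y)=f(|x-y|)$. The function $f$ is continuous, strictly decreasing on $[0,r]$ and zero on $[r,1]$, where $r\in(0,1]$.

**Assumption 2.** $a_1=0$. In later periods, the maximizer of $U_t$ nearest to $a_{t-1}$ is chosen, and the smaller one if there are two.

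Assumption 2 is Guerdjikova's tie-breaking rule. Assumption 1 fixes the range $r$ of the similarity function but does not restrict its curvature. Let $W(f)$ be the smallest constant such that $L\le W(f)$ almost surely, for all parameters and all payoffs with $|\mu_x-\mu_y|\le|x-y|$.

**Proposition 4.** *Let assumptions 1 and 2 hold.*

*(i) For every $\delta\in(0,r/4)$ there is a $\beta_0>0$ with the following property. For all $\beta<\beta_0$, $h$ and $\bar u_1$, there are a sparse set $N$ and riskless 1-Lipschitz payoffs such that no act in $(\delta,r-\delta)$ is ever chosen, and the loss in every period is at least $(r-3\delta)/2$. Hence*

$$
W(f)\ge r/2.
$$

*(ii) If $1/r$ is an integer and $f$ is concave on $[0,r]$, then $W(f)=r/2$.*

The upper bound in (ii) is essentially proposition 3 of Guerdjikova (2004). One might hope to improve on it with a strictly convex $f$, which makes acts between the grid points attractive. Part (i) shows that no change of shape helps in the worst case.

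Propositions 2 and 4 choose $N$ deliberately. They limit what can be guaranteed, but do not show that failure is typical. The last result holds for every $N$ and $\beta$.

**Assumption 3.** $A=[0,1]$, and there is one payoff environment for each $\theta\in[0,1]$. In each environment, the payoffs of all acts lie in a fixed interval $[u_-,u_+]$ and have densities bounded below there by a common positive constant. In environment $\theta$, the mean $\mu_a$ is continuous in $a$ and is maximized only at $a=\theta$.

An example is the density $\frac18\big(1-\frac3{16}|a-\theta|u\big)$ on $[-4,4]$, for which $\mu_a=-|a-\theta|$.

**Proposition 5.** *Let assumption 3 hold and let $s$ be continuous. Fix any parameters and any tie-breaking rule. For all but countably many $\theta$, $L>0$ almost surely.*

Guerdjikova observes that her finite grids cannot give exact optimality. This leaves open whether another similarity function could generate choices that converge to the optimum. Proposition 5 excludes this for continuous functions. To converge, the decision-maker must keep trying new acts near the optimum. One of them eventually has a lucky first payoff, which raises her aspiration level and drives her away.

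## 6 Conclusion

Under rule (1), optimality on all finite menus with distinct means and for all parameters is a property of hierarchical similarity. Convexity does not secure it. Guerdjikova's construction works because it restricts choice to a grid on which similarity is degenerate, and its worst-case loss is the least possible for its range.

Two questions remain. I have not shown that proposition 1 holds with tied means, or that the lower bound of proposition 4 holds for every $f$ when only regular payoffs are allowed.

## Appendix

Let $g_t=h\beta^{t-\sigma}$, where $\sigma$ is the last ambitious period not after $t$. Put $g_t=0$ if there is none. By (1), $v_t=\bar u_t-g_t$ satisfies

$$
v_t=\beta v_{t-1}+(1-\beta)X_t\ \ (t\notin N),\qquad v_t=X_t\ \ (t\in N).\tag{3}
$$

In particular, there is an $R$ with $|\bar u_t-u_\tau|\le R$ for all $t$ and $\tau$.

**Lemma 1.** *For $t\in N$, $D_t(a)\ge h\,n_t(a)$. For $t\notin N$, $t\ge2$,*

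$$
D_t(a)\ge\beta\big(D_{t-1}(a)-R\,\mathbf 1\{a_{t-1}=a\}\big).
$$

*Hence all deficits are at least $-R/(1-\beta)$.*

*Proof.* The claims are trivial for an untried act. Otherwise $X_t\ge X_t(a)$, which gives the first inequality. For $t\notin N$ it gives $\bar u_t-X_t(a)\ge\beta(\bar u_{t-1}-X_t(a))$. Multiplying by $n_t(a)$,

$$
D_t(a)\ge\beta\sum_{\tau<t:\,a_\tau=a}(\bar u_{t-1}-u_\tau),
$$

which implies the second. The uniform bound follows by induction. ∎

When $A$ is finite, let $I$ be the set of acts chosen infinitely often. Almost surely, $X_t(y)\to\mu_y$ for all $y\in I$. In lemma 2 and the proofs of propositions 1 and 3, I fix such a path, and constants may depend on it.

The sequence $X_t$ converges to some $X$, and by (3) so does $v_t$. For $y\in I$, put $\Delta_y=X-\mu_y\ge0$. Then

$$
D_t(y)=n_t(y)\big(\Delta_y+g_t+o(1)\big)\ \ (y\in I),\qquad D_t(y)=O(1)\ \ (y\notin I).\tag{4}
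$$

If $I=A$, then $X=\max_y\mu_y$. Define $d_t(y)=n_t(y)\Delta_y$ for $y\in I$, and $d_t(y)=0$ otherwise. These sequences are non-decreasing. Let $\bar d(y)=\limsup_t d_t(y)/t$.

**Lemma 2.** *Let $K$ and $w_y\ge0$ be constants. If $D_t(x)\le K+\sum_y w_yD_t(y)$ whenever $x$ is chosen, then $\bar d(x)\le\sum_y w_y\bar d(y)$.*

*Proof.* Fix $\varepsilon>0$. Since $N$ is sparse, the periods with $g_t>\varepsilon$ have density zero. If $x$ is chosen in only finitely many other periods, then $\bar d(x)=0$. Otherwise let $t$ be the last period before $T$ with $a_t=x$ and $g_t\le\varepsilon$. By (4),

$$
d_T(x)\le d_t(x)+o(T)\le\sum_yw_y\big(d_T(y)+\varepsilon T\big)+o(T).
$$

Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

### Proof of Proposition 1

Step 1 identifies a favorite act, and step 2 shows that it has frequency one. Step 3 bounds its advantage over the other acts in $I$. Step 4 uses this bound to show that $I=A$.

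Let $x\neq z$ and $\rho=s(x,z)$. By (2), $\min\{s(x,y),\rho\}=\min\{s(z,y),\rho\}$ for every $y$. Hence

$$
U_t(z)-U_t(x)=\sum_y[s(x,y)-\rho]^+D_t(y)-\sum_y[s(z,y)-\rho]^+D_t(y).\tag{5}
$$

Deficits are bounded below. So there is a constant $K$ such that, whenever $x$ is chosen,

$$
(1-\rho)D_t(x)\le K+\sum_y[s(z,y)-\rho]^+D_t(y).\tag{6}
$$

**Step 1.** *There is exactly one $a\in I$ with $\Delta_a=0$. If $I\ne A$, there is a $K_0$ such that $D_t(a)\le K_0$ whenever $a$ is chosen.*

Uniqueness follows from the distinct means. If $I=A$, take the best act. Otherwise fix $c\notin I$, and let $a$ maximize $s(c,\cdot)$ on $I$. Apply (6) with $x=a$ and $z=c$. Its right side involves only acts outside $I$, so it is bounded. This gives $K_0$, and (4) then forces $\Delta_a=0$.

Write $I'=I\setminus\{a\}$.

**Step 2.** *$\pi(a)=1$.*

We have $\bar d(y)=0$ for $y\notin I'$. Take the acts $x\in I'$ in decreasing order of $s(a,x)$. With $z=a$, the right side of (6) involves only acts $y$ with $s(a,y)>s(a,x)$. Lemma 2 and induction give $\bar d(x)=0$. Since $\Delta_x>0$, this means $\pi(x)=0$.

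**Step 3.** For $x\in I'$, define

$$
F_t(x)=\sum_y[s(x,y)-s(a,x)]^+d_t(y),\qquad G_t(x)=\sum_y[s(a,y)-s(a,x)]^+d_t(y).
$$

Note that $F_t(x)\ge(1-s(a,x))d_t(x)\to\infty$. I claim that

$$
\limsup_t\ G_t(x)/F_t(x)<1.\tag{7}
$$

Use induction in the same order as in step 2. Put $\rho=s(a,x)$ and $B=\{y:s(a,y)>\rho\}$. Suppose that (7) holds on $B\cap I'$ but fails for $x$. Along a subsequence, then,

$$
F_t(x)\le(1+o(1))G_t(x),\tag{8}
$$

and so $G_t(x)\to\infty$. Pass to a further subsequence on which $d_t(y)/G_t(x)\to\nu_y$ for each $y\in B$. Then

$$
\sum_{y\in B}(s(a,y)-\rho)\nu_y=1.
$$

Let $\tau=\tau(t)$ be the last period before $t$ in which an act $y\in B$ with $\nu_y>0$ is chosen. We may assume that this act is always the same $z\in B\cap I'$. Clearly $\tau\to\infty$. If $\nu_y>0$, then $n_t(y)-n_\tau(y)\le1$. If $\nu_y=0$, we still have $0\le d_\tau(y)\le d_t(y)$. Therefore $d_\tau(y)/G_t(x)\to\nu_y$ for all $y\in B$.

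By (2), $s(z,y)>\rho$ for $y\in B$, and $s(z,y)=s(a,y)$ for $y\notin B$. In particular, $s(z,x)=\rho$. The induction hypothesis for $z$ gives a $\kappa>0$ such that, eventually,

$$
\sum_{y\in B}\big(s(z,y)-s(a,y)\big)d_\tau(y)=F_\tau(z)-G_\tau(z)\ge\kappa\,d_\tau(z).
$$

Dividing by $G_t(x)$ and taking limits,

$$
\sum_{y\in B}(s(z,y)-\rho)\nu_y\ge1+\kappa\nu_z>1.\tag{9}
$$

On the other hand, $z$ is weakly preferred to $x$ in period $\tau$. By (5),

$$
\sum_{y\in B}(s(z,y)-\rho)D_\tau(y)\le\sum_y[s(x,y)-\rho]^+D_\tau(y).\tag{10}
$$

The act $a$ has coefficient zero on the right, so that side is $o(\tau)$ by step 2. It has a positive coefficient on the left, where all terms are bounded below. Hence $D_\tau(a)=o(\tau)$. Step 2 and (4) now give $g_\tau\to0$, so $D_\tau(y)=(1+o(1))d_\tau(y)$ for $y\in I'$.

The right side of (10) is therefore at most $(1+o(1))F_t(x)$. Replace $D_\tau(a)$ on the left by its lower bound, divide by $G_t(x)$, and use (8). This gives $\sum_{y\in B}(s(z,y)-\rho)\nu_y\le1$, contradicting (9). So (7) holds.

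**Step 4.** Suppose that $I\neq A$. By lemma 1, $D_t(a)>K_0$ in all late ambitious periods. Since $a$ is chosen infinitely often, there are infinitely many $t$ with

$$
D_t(a)>K_0\ge D_{t+1}(a).
$$

For large such $t$, we have $t+1\notin N$, so lemma 1 gives $D_t(a)\le K_0/\beta+R$. By (4), $g_t\to0$ along these periods. For every $x\in I'$, (5) and (7) then give

$$
U_t(a)-U_t(x)=(1+o(1))F_t(x)-(1+o(1))G_t(x)+O(1)\to\infty.
$$

So no act of $I'$ is chosen in these periods once they are late enough. Neither is $a$, because $D_t(a)>K_0$. This contradicts the definition of $I$.

Hence $I=A$, so $a$ is the best act. By step 2 it has frequency one. ∎

### Proof of Proposition 2

Adding a constant to all payoffs and to $\bar u_1$ changes nothing, so let $\bar u_1=0$. Choose $\lambda\in(1/\ell_b,\ \ell_a/\beta)$. Then choose $\varepsilon\in(0,\frac12)$ with

$$
\frac{1+2\varepsilon}{\lambda}<\ell_b,\qquad \max\Big\{\beta\lambda,\frac{2\varepsilon}{1-\beta}\Big\}<\ell_a(1-2\varepsilon).\tag{11}
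$$

Let the payoffs of $a$ and $b$ be uniform on $[-\varepsilon,\varepsilon]$ and $[-1-\varepsilon,-1+\varepsilon]$. For a large $k_0$, put

$$
J_k=k!,\qquad t_k=\lceil\lambda J_k\beta^{-J_k}/h\rceil,\qquad N=\{t_k:k\ge k_0\}.
$$

This set is sparse.

**Step 1.** Suppose that only $a$ and $b$ have been chosen before period $t\ge2$. Then $X_t=X_t(a)$ and $|v_t|\le\varepsilon$. Let $\xi_t=n_t(a)(v_t-X_t(a))$, with $\xi_1=0$. By (3), $\xi_t=0$ for $t\in N$, and $|\xi_t|\le\beta(|\xi_{t-1}|+2\varepsilon)$ otherwise. Hence

$$
|D_t(a)-n_t(a)g_t|\le\frac{2\varepsilon}{1-\beta},\qquad |D_t(b)-n_t(b)(1+g_t)|\le2\varepsilon\,n_t(b).\tag{12}
$$

In particular $D_t(b)\ge0$. For $c\ne a$,

$$
\begin{aligned}
U_t(a)-U_t(c)&=(s(c,b)-s(a,b))D_t(b)-(1-s(c,a))D_t(a)\\
&\ge(1-s(c,a))\big(\ell_aD_t(b)-D_t(a)\big).
\end{aligned}
$$

So $a$ is the unique maximizer if $D_t(a)<\ell_aD_t(b)$. Symmetrically, $b$ is the unique maximizer if $D_t(b)<\ell_bD_t(a)$, a condition which implies $D_t(a)>0$.

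**Step 2.** Consider periods $2\le t<t_{k_0}$. While only $a$ has been tried,

$$
D_t(a)=\beta\big(D_{t-1}(a)+\bar u_{t-1}-u_{t-1}\big),
$$

which is almost surely nonzero. By step 1, either $a$ or $b$ is chosen. Once $b$ has been tried, (11) and (12) give $D_t(a)<\ell_aD_t(b)$. So before $t_{k_0}$, the act $b$ is chosen at most once, and $a$ in all other periods.

**Step 3.** I show by induction on time that, for each $k\ge k_0$, the act $b$ is chosen in periods $t_k,\dots,t_k+J_k$, and $a$ in the remaining periods before $t_{k+1}$. The error terms refer to $k\to\infty$. They are uniform in the path, in $k_0$ and in $j$.

By the induction hypothesis, $n_{t_k}(b)\le1+\sum_{i<k}(J_i+1)=o(J_k)$. Also $J_k=o(t_k)$. Write $t=t_k+j$.

If $j\le J_k$, then $n_t(b)\le(1+o(1))J_k$ and $n_t(a)=(1+o(1))t_k$. Thus $n_t(a)g_t\ge(1-o(1))\lambda J_k$. By (12),

$$
\frac{D_t(b)}{D_t(a)}\le(1+o(1))\Big(\frac{1+2\varepsilon}{\lambda}+\frac{n_t(b)}{n_t(a)}\Big)<\ell_b,
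$$

so $b$ is chosen.

If $j>J_k$, then $D_t(b)\ge(1-2\varepsilon)J_k$, while

$$
D_t(a)\le(t_k+j)h\beta^j+O(1)\le\beta\lambda J_k+O(1).
$$

By (11), $a$ is chosen.

For $k_0$ large enough, this completes the induction. Since $J_k=o(t_k)$, we obtain $\pi(a)=1$. ∎

### Proof of Proposition 3

Call the corner acts $a$ and $b$, with $\mu_a>\mu_b$, and the middle act $c$. Comparing cumulative utilities gives

$$
\begin{aligned}
a_t=a&\ \Rightarrow\ D_t(a)\le\min\{D_t(b),\ D_t(c)+\ell D_t(b)\},\\
a_t=b&\ \Rightarrow\ D_t(b)\le\min\{D_t(a),\ D_t(c)+\ell D_t(a)\},\\
a_t=c&\ \Rightarrow\ D_t(c)\le\min\{D_t(a)-\ell D_t(b),\ D_t(b)-\ell D_t(a)\}.
\end{aligned}\tag{13}
$$

**Step 1.** *$I=A$.*

If a corner act were outside $I$, then (13) and the lower bound in lemma 1 would bound the deficit of the chosen act in every period. This is impossible in late ambitious periods. Hence $a,b\in I$. It follows that $\Delta_b>\Delta_a\ge0$ and $D_t(b)\to\infty$.

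Suppose that $c\notin I$, and put $q_t=D_t(a)/D_t(b)$. There are infinitely many $t$ with $a_t=b$ and $a_{t+1}=a$. Along them, (13) gives

$$
q_t\ge1/\ell-o(1),\qquad q_{t+1}\le\ell+o(1).
$$

If $t+1\notin N$, then $D_{t+1}(a)\ge\beta D_t(a)$ by lemma 1, and $D_{t+1}(b)\le(1+o(1))D_t(b)$ by (4).

If $t+1\in N$, then (4) gives $q_t\le(1+o(1))q_{t+1}$. This is because $(\Delta_a+g)/(\Delta_b+g)$ is increasing in $g$ and positive at $g=h$.

In both cases $q_{t+1}\ge\beta/\ell-o(1)$, which contradicts $\beta>\ell^2$.

**Step 2.** Apply lemma 2 to (13). If $a$ is best, then $\bar d(b),\bar d(c)\le\bar d(a)=0$. If $c$ is best, then $\bar d(a)\le\ell\,\bar d(b)$ and $\bar d(b)\le\ell\,\bar d(a)$, so both vanish. Either way, the inferior acts have frequency zero. ∎

### Proof of Proposition 4

Steps 1 to 4 prove (i) by adding ambitious periods one at a time. Step 5 proves (ii).

Normalize $\bar u_1=0$. Call the acts in $[0,\delta]$ *near* and those in $[r-\delta,1]$ *far*. Near acts pay $0$ and far acts pay $-\delta$. Any other act $x$ pays $\min\{x-\delta,\ r-2\delta-x\}$. These payoffs are 1-Lipschitz, with maximum $(r-3\delta)/2$. It therefore suffices to find a sparse $N$ under which only near and far acts are chosen.

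Put $\eta=\delta/4$ and $\omega=\min_{0\le x\le r-\eta}[f(x)-f(x+\eta/2)]\in(0,1]$. Then

$$
f(x)-f(x')\ge\omega\quad\text{whenever }x\le r-\eta\text{ and }x'\ge x+\eta/2.\tag{14}
$$

Let $Z_0=[r-\delta,r+2\eta]\cap[0,1]$. Split the remaining far acts, from left to right, into $k\ge0$ intervals $Z_1,\dots,Z_k$ of length at most $\eta/2$. Set

$$
\kappa=(1+1/\omega)^{-k},\qquad\beta_0=\omega^2\kappa/2.
$$

As long as only near and far acts have been chosen, $X_t=0$ and $\bar u_t=g_t$. Let $P_t$ and $Q_t$ count the near and far choices before $t$. Let $p_t(x)$ and $q_t(x)$ be the sums of $f(|x-a_\tau|)$ over these two groups of choices. Then

$$
-U_t(x)=g_tp_t(x)+(\delta+g_t)q_t(x).\tag{15}
$$

For $x\in[0,r]$, every far act is at least as close to $x$ as to $0$. So each far choice contributes a nonnegative amount to $q_t(x)-q_t(0)$, and

$$
U_t(0)-U_t(x)\ge\delta\big(q_t(x)-q_t(0)\big)-g_tP_t\qquad(x\le r).\tag{16}
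$$

Call a finite set of periods *safe* if, when exactly these periods are ambitious, only near and far acts are chosen, and only finitely many choices lie outside $[0,\eta]$. The empty set is safe, since then $U_t\equiv0$ and the decision-maker stays at $0$.

Take a safe set, and let $M$ be its total number of choices outside $[0,\eta]$. I show that for every large integer $J$, it remains safe after adding the later period

$$
T=\Big\lceil\frac{2\delta J}{\omega h\beta^{J}}\Big\rceil .
$$

The choices before $T$ are unchanged. Error terms refer to $J\to\infty$, with $M$ fixed.

**Step 1.** *Far acts are chosen in periods $T,\dots,T+J$.*

By induction over these periods, $P_t\ge T-1-M$ and $Q_t\le M+J$. Let $x<r-\delta$ and let $y$ be near. Then $|x-y|\le r-\delta$ and $1-y\ge|x-y|+\delta$. By (14), $p_t(x)-p_t(1)\ge\omega P_t$. Since $g_t\ge h\beta^J$ and $J=o(T)$,

$$
U_t(1)-U_t(x)\ge g_t(\omega P_t-Q_t)-\delta Q_t\ge(1-o(1))\delta J>0.
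$$

**Step 2.** *A fixed share of these choices lies in $Z_0$.*

Let $m_i$ count the choices in $Z_i$ up to and including period $T+J$. Fix $i\ge1$. Suppose that some act of $Z_i$ is chosen during $[T,T+J]$, and let the last such choice be $z$, in period $t$.

Compare $z$ with $w=r+\eta$. Acts in $[0,\eta]$ have zero similarity to $w$, so $p_t(w)\le M$. By (15), $U_t(z)\ge U_t(w)$ implies

$$
q_t(z)-q_t(w)\le M.
$$

An earlier choice in $Z_i$ is within $\eta/2$ of $z$ and at least $\eta$ from $w$. By (14), it contributes at least $\omega$ to the left side. A choice to the right of $Z_i$ contributes at least $0$, and one to the left at least $-1$. Hence $\omega(m_i-1)\le M+\sum_{j<i}m_j$, and so

$$
m_i\le\frac1\omega\Big(1+M+\sum_{j<i}m_j\Big).
$$

This also holds if no act of $Z_i$ is chosen during $[T,T+J]$, since then $m_i\le M$. Iterating gives

$$
J\le\sum_im_i\le(1+1/\omega)^k(1+M+m_0).
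$$

Thus $m_0\ge\kappa J-M-1$.

**Step 3.** *No $x\in(\delta,r-\delta)$ is chosen after period $T+J$.*

Argue by induction on $t=T+j$, with $j>J$. For $y\in Z_0$, we have $0<y-x\le r-\eta$ and $y\ge(y-x)+\delta$. By (14), $q_t(x)-q_t(0)\ge\omega m_0$. Moreover, uniformly in $j$,

$$
g_tP_t\le(T+j)h\beta^j\le2\beta\delta J/\omega+O(1).
$$

By (16),

$$
U_t(0)-U_t(x)\ge\delta J(\omega\kappa-2\beta/\omega)-O(1).
$$

Since $\beta<\beta_0$, this is positive for large $J$.

**Step 4.** *Only finitely many choices lie outside $[0,\eta]$.*

Fix such a $J$ and let $t\to\infty$, so that $g_tP_t\to0$. In the earliest ambitious period, the set of maximizers was $[r,1]$, and assumption 2 selected $r$. Consequently,

$$
q_t(x)-q_t(0)\ge f(r-\eta)>0\quad\text{for }x\in[\eta,r].
$$

By (16), no act of $[\eta,r]$ is chosen from some period on. So $q_t(0)$ is eventually constant, and $U_t(0)$ is bounded. By (15), $\delta q_t(a_t)\le-U_t(a_t)\le-U_t(0)$, so $q_t(a_t)$ is bounded as well.

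If there were infinitely many far choices, infinitely many would lie in one interval of length $r/2$. Since $f(r/2)>0$, this would make $q_t(a_t)$ unbounded. Hence the enlarged set is safe.

Now choose $T_1<T_2<\cdots$ with $T_i\ge2^i$ so that every initial segment is safe, and let $N=\{T_1,T_2,\dots\}$. Before $T_{i+1}$, the choices under $N$ agree with those under $\{T_1,\dots,T_i\}$. This proves (i).

**Step 5.** For the upper bound in (ii), I repeat Guerdjikova's argument, to confirm that it does not need regular payoffs. The induction hypothesis is that all choices are multiples of $r$, and that an act with a negative deficit is always chosen.

By lemma 1, only $a_{t-1}$ can then have a negative deficit in period $t$. If it does, it is the unique maximizer. Otherwise $U_t$ is convex on each cell of the grid. An interior point of a cell can then be a maximizer only if the whole cell consists of maximizers. By assumption 2, a grid point is chosen.

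On the grid, distinct acts have zero similarity, so the chosen act has the smallest deficit. If some grid point were chosen only finitely often, that smallest deficit would be bounded. This contradicts lemma 1 in late ambitious periods. Hence every grid point is chosen infinitely often.

Lemma 2, applied to the comparison with a best grid point, shows that inferior grid points have frequency zero. This is the conclusion of Gilboa and Schmeidler (1996, theorem 2). Some grid point lies within $r/2$ of an optimal act, so $L\le r/2$. ∎

### Proof of Proposition 5

**Step 1.** The act $a_t$ is a measurable function of $(u_1,\dots,u_{t-1})$ that does not depend on $\theta$. For fixed $t\ge2$, the sets $\{a_t=\theta\}\subset[u_-,u_+]^{t-1}$ are disjoint. All but countably many of them therefore have Lebesgue measure zero. In every environment, the law of $(u_1,\dots,u_{t-1})$ is absolutely continuous.

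So for $\theta$ outside a countable set, which includes $a_1$, the act $\theta$ is almost surely never chosen in environment $\theta$. Fix such a $\theta$ and put $\mu^*=\mu_\theta$. The rest of the argument holds almost surely on the event $\{L=0\}$ and ends in a contradiction.

**Step 2.** Since $\theta$ is the unique maximizer of a continuous function, every neighborhood of $\theta$ has frequency one. By the strong law for bounded martingale differences, the average realized payoff tends to $\mu^*$. As $X_t$ is at least this average, (3) gives $\liminf\bar u_t\ge\mu^*$. Uniform continuity of $s$ gives, uniformly in $x$,

$$
U_t(x)/t=s(x,\theta)(\mu^*-\bar u_t)+o(1).\tag{17}
$$

Fix $b\ne\theta$ and $\eta\in(0,u_+-\mu^*)$. Define the neighborhood

$$
V=\Big\{x:\ s(x,\theta)>\frac{1+s(b,\theta)}2\Big\}.
$$

In every late period with $X_t\ge\mu^*+\eta$, rule (1) gives $\bar u_t\ge\mu^*+(1-\beta)\eta/2$. By (17), $b$ is then strictly preferred to every act in $V$.

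**Step 3.** Every neighborhood of $\theta$ is visited, but $\theta$ itself is not. So infinitely many distinct acts of $V$ are tried. Given the past, each such first trial pays more than $\mu^*+\eta$ with probability bounded away from zero.

Lévy's conditional Borel–Cantelli lemma (Williams 1991, §12.15) states that adapted events almost surely occur infinitely often wherever their conditional probabilities have an infinite sum. Hence such a lucky first trial occurs in an arbitrarily late period $T$.

After $T$, we have $X_t\ge\mu^*+\eta$ until the act $a_T\in V$ is chosen again. By step 2 and induction, no act in $V$ is ever chosen after $T$. This contradicts the fact that $V$ has frequency one. Thus $\{L=0\}$ has probability zero. ∎
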